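# WORST-CASE COVARIANCE REGULARIZATION THRESHOLDS FOR GAUSSIAN MIXTURE MODEL-BASED RANDOM SEARCH ON CONVEX REGIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sun, Hu, and Hong (2018) showed that Gaussian mixture model-based random search (GMRS) converges globally when a fixed multiple of the identity is added to every fitted covariance matrix. This paper determines how quickly that term may vanish. Let the feasible region be a convex body of diameter $\Delta$, let each fit use $n\ge2$ feasible Monte Carlo points, and let $\sigma_k^2\mathbf I$ be added at iteration $k$, with $\sigma_k>0$ nonincreasing. Under the original assumptions on the objective and the noise, convergence is guaranteed for every reference distribution if and only if $\limsup_k\sigma_k\ln k\ge\theta_n\Delta$. Here $\theta_n$ is the positive root of $\mathrm E\exp(\theta\min_{i\le n}Z_i)=1$ for independent standard normal $Z_i$. If the reference densities have a bounded ratio of maximum to minimum and $n$ is large, then $\sigma_k=k^{-\beta}$ is allowed, and the largest exponent that works for every choice of mixture responsibilities has order $\ln n\,\ln\ln n$. Under the same two conditions, a single Gaussian needs no regularization.

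## 1 INTRODUCTION

Model-based random search solves continuous optimization-via-simulation (COvS) problems by repeatedly fitting a sampling distribution to a reference distribution that favors promising solutions. Examples include model reference adaptive search (Hu et al. 2007; 2008) and the GMRS algorithm of Sun et al. (2018). GMRS takes its reference from the Gaussian process-based search (GPS) of Sun et al. (2014), and fits a Gaussian mixture model (GMM) to it by an importance-weighted expectation-maximization (EM) procedure. A fitted distribution can collapse before the optimum has been found, so these algorithms include a safeguard. GMRS adds a constant $\sigma_0^2\mathbf I$ to each covariance matrix, and Theorem 2 of Sun et al. (2018) gives almost sure convergence with this safeguard in place.

The usual convergence proofs bound from below the probability of reaching a near-optimal set in one step. Hu et al. (2007; 2008) obtain such a bound by mixing in the initial density. Wang et al. (2025) use a lower-bounded sampling distribution, and Zhou and Spall (2026) assume a uniform reachability bound. The classical general criterion allows the one-step bounds to vanish, provided their sum diverges (Solis and Wets 1981; see also Noonan and Zhigljavsky 2022). For GMRS with a varying regularization $\sigma_k^2\mathbf I$, the available bound is roughly $\exp\{-\Delta^2/(2\sigma_k^2)\}$. That criterion therefore asks for $\sigma_k$ of order at least $(\ln k)^{-1/2}$.

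This paper shows that much less is needed. We keep the assumptions of Sun et al. (2018) on the objective and the noise, take the feasible region to be convex, and let $\sigma_k$ be nonincreasing. The results are as follows.

- For arbitrary references, including that of GPS, the condition $\limsup_k\sigma_k\ln k\ge\theta_n\Delta$ is sufficient. Whenever it fails, GMRS can fail with a Boltzmann reference, however EM is run (Theorem 1).
- For references with a bounded ratio of maximum to minimum and for large $n$, polynomial decay is allowed. With two or more components, the worst-case critical exponent has order $\ln n\,\ln\ln n$ (Theorem 2).
- In the same setting, a single Gaussian converges with no regularization and no defensive mixing, although $n$ stays fixed (Theorem 3).

The negative results are worst-case statements. We do not claim that they hold for the GPS reference itself, or that Theorem 2(ii) holds for a particular EM initialization. We also do not claim faster rates in the simulation budget than those known under shape conditions (Bull 2015; Du and Hong 2026).

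Several ideas come from earlier work. The form of Theorem 1 follows the cooling criterion of Hajek (1988). Escape by a sequence of small unlikely moves is familiar from genetic algorithms with vanishing perturbations (Cerf 1998). The best of $n$ Gaussian draws is the basic step of an evolution strategy (Beyer 2001), and $\theta_n$ is its Lundberg exponent (Asmussen and Albrecher 2010). Theorem 2(ii) exploits the known collapse of a mixture component onto one point (Bishop 2006). Costa et al. (2007) studied related parameter conditions for the discrete cross-entropy method. We are not aware of earlier results of the present kind for importance-weighted Gaussian fitting.

The algorithm and assumptions are given in §2. General references are treated in §3 and bounded references in §4. Conclusions follow in §5.

## 2 GMRS WITH VANISHING REGULARIZATION

Consider the problem
$$h^*=\sup_{x\in\Theta}h(x)<\infty,\qquad h(x)=\mathrm E[H(x)],$$
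where $h$ is measurable and $H(x)$ is the simulation output at $x$. The set $\Theta\subset\Re^d$ is compact and convex, with nonempty interior and diameter $\Delta$. Lebesgue measure is denoted by $\nu$.

### 2.1 Algorithm Description

Fix integers $n\ge2$, $s\ge1$ and $K\ge1$, a pruning level $\varepsilon_0\in(0,1/K]$, and a constant $\kappa\in[1/d,1]$. Fix also a deterministic nonincreasing sequence $\sigma_k$, which is positive except in Theorem 3. Put $\bar\tau^2=\max\{1,\sigma_1^2\}+\Delta^2$.

The mixture at iteration $k$ is
$$g_k(x)=\sum_j\pi_j\,\mathcal N(x\mid\mu_j,\tau_j^2\mathbf I).$$
Sun et al. (2018) do not specify how infeasible draws are handled. We redraw them, so that samples come from $\bar g_k$, the density $g_k$ conditioned on $\Theta$.

**GMRS Algorithm**

**Step 0.** Draw a finite initial design $\Theta_0$ uniformly from $\Theta$. Choose $g_1$ with at most $K$ components, means in $\Theta$, proportions at least $\varepsilon_0$, and positive standard deviations in $[\sigma_1,\bar\tau]$. Set $k=1$.

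**Step 1.** Draw $s$ independent solutions from $\bar g_k$ and add them to $\Theta_{k-1}$ to form $\Theta_k$. Simulate according to a simulation-allocation rule (SAR). Let $\hat x_k^*$ maximize the sample mean $\hat h_k$ over $\Theta_k$, and let $\hat h_k^*=\hat h_k(\hat x_k^*)$.

**Step 2.** Choose a reference $p_k:\Theta\to(0,\infty)$, which may depend on the history. Draw a fresh independent Monte Carlo sample $x_1,\dots,x_n$ from $\bar g_k$. Compute weights $w_i\propto p_k(x_i)/g_k(x_i)$ that sum to one.

**Step 3.** Choose responsibilities $\gamma_{ij}\ge0$, $j\le K$, with $\sum_j\gamma_{ij}=1$. Let $m_j=\sum_i\gamma_{ij}w_i$, and delete the components with $m_j<\varepsilon_0$. Define $g_{k+1}$ from the remaining components by
$$\pi_j\propto m_j,\qquad \mu_j=\frac1{m_j}\sum_i\gamma_{ij}w_ix_i,\qquad \tau_j^2=\sigma_{k+1}^2+\frac{\kappa}{m_j}\sum_i\gamma_{ij}w_i\|x_i-\mu_j\|^2 .$$
Increase $k$ by one and return to Step 1.

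The responsibilities may be any measurable function of the history and the sample. Step 3 therefore covers the last M step of an EM run, whatever its initialization, stopping rule and number of components up to $K$. The algorithm of Sun et al. (2018) has $\kappa=1$, constant $\sigma_k$, and $p_k$ equal to the GPS probability of improvement. The choice $\kappa=1/d$ gives the maximum likelihood update.

Let $\mathscr F_k$ be the history up to the construction of $g_k$. At least one component survives Step 3. Every survivor has $\pi_j\ge\varepsilon_0$ and $\sigma_{k+1}\le\tau_j\le\bar\tau$, and its mean lies in the convex hull of the Monte Carlo sample.

We use one geometric fact. By aiming at a fixed ball inside $\Theta$, one finds $r_0,c_0>0$ with the following *cone property*: for every $\mu\in\Theta$, the unit vectors $\omega$ with $\mu+r_0\omega\in\Theta$ have normalized surface measure at least $c_0$. Each component thus gives $\Theta$ a probability bounded away from zero. Consequently, a feasible draw from component $j$ has the form $\mu_j+\tau_j\xi$, where the density of $\xi$ is at most a constant times the standard normal density.

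### 2.2 Assumptions

The following two assumptions are those of Sun et al. (2018). The second is their version of the estimation scheme of Andradóttir and Prudius (2010).

**Assumption 1** The set $\Theta_\varepsilon=\{x\in\Theta:h(x)\ge h^*-\varepsilon\}$ has positive measure for every $\varepsilon>0$.

**Assumption 2** Each visited solution has its own i.i.d. stream of observations. By iteration $k$, every $x\in\Theta_k$ has at least $N_k$ observations, where $N_k\uparrow\infty$. For every $\varepsilon>0$ and all large $N$, uniformly in $x$, the mean of $N$ observations differs from $h(x)$ by at least $\varepsilon$ with probability at most $\lambda(N,\varepsilon)$, and
$$\sum_k|\Theta_k|\sum_{N\ge N_k}\lambda(N,\varepsilon)<\infty .$$

We say that GMRS *converges* if $\hat h_k^*\to h^*$ and $h(\hat x_k^*)\to h^*$ with probability one (w.p.1). A set is *visited* if Step 1 places a solution in it.

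Assumption 2, a union bound and the Borel–Cantelli lemma give $\max_{x\in\Theta_k}|\hat h_k(x)-h(x)|\to0$ w.p.1. By Assumption 1, convergence therefore follows once we show that

> **(V)** each measurable $A\subset\Theta$ with $\nu(A)>0$ is visited w.p.1.

Truncating the estimates from below at a level less than $h^*$, as in Sun et al. (2018), does not affect this reduction.

**Remark 1** A compact nonconvex feasible region can be handled by running the search on its convex hull and simulating only the feasible solutions. All the sufficient conditions below remain valid, because they are proved through (V).

## 3 CONVERGENCE FOR GENERAL REFERENCE DISTRIBUTIONS

Let $Z_1,\dots,Z_n$ be independent standard normal variables, with density $\phi$ and survival function $\bar\Phi$. For $\theta>0$, let
$$M_n(\theta)=\mathrm E\exp\Big(\theta\min_{i\le n}Z_i\Big)=\int_{-\infty}^{\infty}\theta e^{\theta y}\bar\Phi(y)^n\,dy .$$
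This moment generating function is strictly convex, starts at $1$ with negative slope, and tends to infinity. Hence $M_n(\theta)=1$ has a unique positive root $\theta_n$. For example, $\theta_2\approx1.75$.

**Theorem 1** Consider the algorithm of §2.1 with $\sigma_k>0$.

(i) Suppose that Assumptions 1 and 2 hold and that
$$\limsup_{k\to\infty}\sigma_k\ln k\ \ge\ \theta_n\Delta. \tag{1}$$
Then GMRS converges for every choice of references and responsibilities.

(ii) Suppose that (1) fails. Then there are a Lipschitz objective $h$ satisfying Assumption 1 and references $p_k=\exp(b_kh)$ with the following property. For every choice of responsibilities, and even without noise, $\sup_kh(\hat x_k^*)\le h^*-1$ with positive probability.

### 3.1 Two Comparison Lemmas

The first lemma controls the boundary of $\Theta$ and the dimension together. For $u>0$, let $Y_u$ have density proportional to $(1+uy)^{d-1}\phi(y)$ on $y>-1/u$. For $u\le1$, this density is at most $2(1+|y|)^{d-1}\phi(y)$. As $u\to0$, $Y_u$ converges to $Z_1$ in total variation.

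**Lemma 1** Let $a\in\Theta$, and let $X$ follow $\mathcal N(\mu,\tau^2\mathbf I)$ conditioned on $\Theta$. If $D>0$ and $D\ge\|\mu-a\|$, then $\|X-a\|$ is stochastically no larger than $D+\tau Y_{\tau/D}$.

*Proof.* Put $D'=\|\mu-a\|$. For a unit vector $\omega$,
$$\|a+r\omega-\mu\|^2=(r-D')^2+2r\{D'-\omega^T(\mu-a)\},$$
and the expression in braces is nonnegative. The density of $\|X-a\|$ is proportional to
$$r^{d-1}e^{-(r-D')^2/(2\tau^2)}\int_{\{\omega:\,a+r\omega\in\Theta\}}e^{-r\{D'-\omega^T(\mu-a)\}/\tau^2}\,d\omega .$$
As $r$ increases, the integrand decreases and, by convexity, the domain of integration shrinks. Since $D\ge D'$, the ratio of this density to $r^{d-1}e^{-(r-D)^2/(2\tau^2)}$ is nonincreasing in $r$. The latter function is proportional to the density of $D+\tau Y_{\tau/D}$. A monotone likelihood ratio implies the stochastic order. □

The second lemma shows that components of unequal widths do not raise the threshold.

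**Lemma 2** (a) We have $1.5(n-1)\le\theta_n\le1.8n$.

(b) For every $\theta>\theta_n$ there are $\eta>0$ and $y_1<\infty$ such that
$$\int_{-\infty}^{y_1}\theta e^{\theta y}q(y)^n\,dy\ge1+2\eta$$
for every mixture $q(y)=\sum_j\pi_j\bar\Phi(y/t_j)$ with all $t_j\ge1$.

*Proof.* (a) The upper bound follows from $M_n(\theta)\ge e^{1.3\theta}\bar\Phi(1.3)^n$ and $-\ln\bar\Phi(1.3)<2.34$.

For the lower bound, consider the log-concave function $\psi(y)=e^{1.5y}\bar\Phi(y)$. Normal tables give $\psi(1)<0.712$, $(\ln\psi)'(0.9)>0$ and $-0.03<(\ln\psi)'(1)<0$. Hence $\sup\psi<0.72$. Also, $\int\psi\phi=e^{9/8}\bar\Phi(1.5/\sqrt2)<0.45$. Therefore
$$M_n(1.5(n-1))=n\int\psi^{n-1}\phi\le0.45\,n\,(0.72)^{n-2}<1 ,$$
since the last bound is largest at $n=3$, where it equals $0.972$.

(b) Put $\bar n=n-1$ and $f(y)=e^{\theta y}\bar\Phi(y)^{\bar n}$. We first show that
$$\int_{-\infty}^\infty y\,f(y)\,\phi(y/t)\,dy\ge0\qquad\text{for all }t>0. \tag{2}$$
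By (a), $\chi=(\ln f)'(0)=\theta-\bar n\sqrt{2/\pi}\ge0.7\bar n$. Since $-1\le(\ln\bar\Phi)''\le0$, for $y>0$ we have
$$f(y)-f(-y)\ge f(0)G(y),\qquad G(y)=e^{\chi y-\bar ny^2/2}-e^{-\chi y}.$$
The function $G$ is positive before $y_0=4\chi/\bar n$ and negative after it, while $\phi(y/t)$ decreases on $y>0$. The integral in (2) is thus at least $f(0)\phi(y_0/t)\int_0^\infty yG(y)\,dy$. Put $z=\chi/\sqrt{\bar n}\ge0.7$. The inequality $e^{\chi y}\ge1+\chi y+\chi^2y^2/2$ gives
$$\int_0^\infty yG(y)\,dy\ge\frac1{\bar n}\Big(1+z\sqrt{\pi/2}+z^2-z^{-2}\Big)>0 ,$$
which proves (2).

Because $\partial_t\bar\Phi(y/t)=yt^{-2}\phi(y/t)$, (2) implies $\int f\,(q-\bar\Phi)\ge0$. By convexity, $q^n\ge\bar\Phi^n+n\bar\Phi^{n-1}(q-\bar\Phi)$. Integrating up to $y_1$ gives
$$\int_{-\infty}^{y_1}\theta e^{\theta y}q(y)^n\,dy\ge M_n(\theta)-(n+1)\theta\int_{y_1}^\infty f(y)\,dy .$$
Since $M_n(\theta)>1$ and $f$ is integrable, a large $y_1$ works for all $q$. □

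### 3.2 Sufficiency

**Proposition 1** Let $a\in\Theta$ be a Lebesgue density point of a measurable set $A\subset\Theta$. Put $R=\max_{x\in\Theta}\|x-a\|$, and fix $\theta>\theta_n$. There are $c,C>0$, independent of $k$ and $\sigma\in(0,1]$, such that the following holds. If $J=\lceil C/\sigma\rceil$ and $\sigma_{k+J}\ge\sigma$, then
$$P\{A\text{ is visited in iterations }k,\dots,k+J\mid\mathscr F_k\}\ge c\,e^{-\theta R/\sigma}.$$

*Proof.* Take $\eta$ and $y_1$ from Lemma 2. Choose $u\in(0,1)$ so small that
$$e_u=u+\sup_{0<v\le u}d_{\rm TV}(Y_v,Z_1)\quad\text{satisfies}\quad n\,e_u\,e^{\theta y_1}\le\eta .$$
At iteration $i$, let $D_i=\max_j\|\mu_j-a\|$, and let $\bar\pi_j$ be the probability that a feasible draw comes from component $j$. Call a component *wide* if $\tau_j\ge uD_i$. Call the iteration *open* if the wide components have total $\bar\pi$-weight at least $u$.

Suppose first that iteration $i$ is open. If $j$ is wide and $\|x-a\|\le\tau_j$, then $\|x-\mu_j\|\le(1+1/u)\tau_j$. The density of that component at $x$ is therefore at least a constant times $\tau_j^{-d}$. Since $a$ is a density point,
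$$\inf_{0<\tau\le\bar\tau}\tau^{-d}\,\nu\{x\in A:\|x-a\|\le\tau\}>0 .$$
An open iteration thus visits $A$ with conditional probability at least some constant $c'>0$.

Suppose next that iteration $i\in[k,k+J]$ is not open. Put $t_j=\tau_j/\sigma\ge1$ and $q(y)=\sum_j\bar\pi_j\bar\Phi(y/t_j)$. Applying Lemma 1 to the components that are not wide, we find that a draw $X$ from $\bar g_i$ satisfies
$$P\{D_i-\|X-a\|>\sigma y\mid\mathscr F_i\}\ge q(y)-e_u .$$
The new means lie in the convex hull of the Monte Carlo sample, so $D_{i+1}\le\max_l\|x_l-a\|$ whatever the weights are. By Lemma 2,
$$\mathrm E\big[e^{\theta(D_i-D_{i+1})/\sigma}\mid\mathscr F_i\big]\ge\int_{-\infty}^{y_1}\theta e^{\theta y}\{q(y)^n-ne_u\}\,dy\ge1+\eta. \tag{3}$$

Let $T$ be the first open iteration at or after $k$. If $T=k$, we are done. Otherwise, work conditionally on $\mathscr F_k$ and put
$$U_i=\mathrm E\big[e^{-\theta D_{k+i}/\sigma};\,T>k+i\big].$$
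Then $U_0\ge e^{-\theta R/\sigma}$ and $U_i\le1$. For $i<J$, (3) gives
$$U_{i+1}\ge(1+\eta)U_i-P\{T=k+i+1\}.$$
If $P\{T\le k+J\}\le\eta U_0/2$, induction gives $U_J\ge(1+\eta/2)^JU_0$. This exceeds $1$ when $C>\theta R/\ln(1+\eta/2)$, which is impossible. Hence $P\{T\le k+J\}>(\eta/2)e^{-\theta R/\sigma}$, and multiplying by $c'$ completes the proof. □

*Proof of Theorem 1(i).* Let $\nu(A)>0$, and choose a density point $a$ of $A$ in the interior of $\Theta$. Then $R<\Delta$, so we can choose $\theta>\theta_n$ and $b$ with $\theta R<b<\theta_n\Delta$. By (1), infinitely many $k$ satisfy $\sigma_k\ge b/\ln k$.

For such a $k$, split iterations $1,\dots,k$ into blocks of length $O(\ln k)$, and apply Proposition 1 to each block with $\sigma=b/\ln k$. The probability that $A$ has not been visited is at most
$$\exp\{-c''k^{1-\theta R/b}/\ln k\}$$
for some $c''>0$. This tends to zero, so (V) holds. □

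**Remark 2** Proposition 1 also sharpens the analysis of the original algorithm, in which $\sigma_k\equiv\sigma$. As $\sigma\to0$, the expected number of iterations needed to visit $A$ is $O(\sigma^{-1}e^{\theta R/\sigma})$. The one-step density bound gives the exponent $R^2/(2\sigma^2)$ instead. The new exponent is the smaller one when $\sigma<R/(2\theta)$.

### 3.3 Necessity

*Proof of Theorem 1(ii).* Choose $b$ with $\limsup_k\sigma_k\ln k<b<\theta_n\Delta$. Then choose $\theta\in(0,\theta_n)$, $L<\Delta$ and $\delta>0$ with $\theta(L-3\delta)>b$. Let $a$ be an endpoint of a diameter of $\Theta$, and define
$$r(x)=\|x-a\|,\qquad h(x)=-r(x)+\frac{1+\Delta}{\Delta-L}\,(r(x)-L)_+,\qquad b_k=k^2\sigma_{k+1}^{-d-3}.$$
The function $h$ is Lipschitz, $h^*=1$, and $h=-r\le0$ on $\{r\le L\}$. We show that, with positive probability, the search never leaves this set. All bounds below are for large $k$, so that $\sigma_k\le b/\ln k$.

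Put $D_k=\max_jr(\mu_j)$, and let $\rho_k$ be the smallest value of $r$ in the Monte Carlo sample of iteration $k$. Call $g_k$ *tight* if all its variances are at most $\sigma_k^2+\sigma_k^4$. Call iteration $k$ *irregular* if one of the following occurs:

- **(E1)** one of its $n+s$ draws has $r>\max\{D_k,\delta\}+\delta$;
- **(E2)** two Monte Carlo points have values of $r$ within $k^{-2}\sigma_{k+1}^d$ of each other.

*Irregular iterations are rare.* Since $\bar g_k\le C\sigma_k^{-d}$, (E2) has conditional probability at most $Ck^{-2}$. If $g_k$ is tight, Lemma 1 bounds the conditional probability of (E1) by $C\exp\{-\delta^2/(8\sigma_k^2)\}$. Both bounds are summable.

*Regular iterations preserve tightness.* Suppose that $D_k\le L-\delta$ and that iteration $k$ is regular. Then all its draws lie in $\{r\le L\}$. The ratio of any two values of $g_k$ on $\Theta$ is at most $\exp\{\Delta^2/(2\sigma_{k+1}^2)\}$. The Monte Carlo points other than the one nearest to $a$ therefore have total weight at most
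$$n\exp\{\Delta^2/(2\sigma_{k+1}^2)-\sigma_{k+1}^{-3}\}=o(\sigma_{k+1}^4).$$
A surviving component has $m_j\ge\varepsilon_0$. Its mean is thus within $o(\sigma_{k+1}^4)$ of the nearest point, and its fitted variance before regularization is $o(\sigma_{k+1}^4)$. Hence
$$g_{k+1}\text{ is tight}\qquad\text{and}\qquad D_{k+1}\le\rho_k+\sigma_k^2. \tag{4}$$

*The search drifts toward $a$.* Suppose that $g_k$ is tight and $D_k\ge\delta$. By Lemma 1, each $(r(x_i)-D_k)/\sigma_k$ is stochastically below a mixture of variables $tY_u$ with $1\le t\le1+\sigma_k$ and $u\le2\sigma_k/\delta$. Their densities converge to $\phi$ as $k\to\infty$, uniformly in these parameters, and are bounded by $Ce^{-y^2/4}$. Since $M_n(\theta)<1$, dominated convergence gives
$$\mathrm E\big[\exp\{v(\rho_k+\sigma_k^2-D_k)\}\mid\mathscr F_k\big]\le1 \tag{5}$$
for $v=\theta/\sigma_k$. By Jensen's inequality, (5) holds for all $0<v\le\theta/\sigma_k$.

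*Excursions.* Fix a large $k_0$. With positive probability, the initial design and all draws before iteration $k_0$ lie in $\{r\le\delta\}$, and (E2) does not occur at iteration $k_0-1$. Condition on this event. The argument for (4) shows that $g_{k_0}$ is tight, and $D_{k_0}\le\delta$.

Let $T$ be the first $k\ge k_0$ at which the iteration is irregular or $D_k>L-\delta$. By (4), $g_k$ is tight for $k_0\le k\le T$.

If $T<\infty$ and $D_T>L-\delta$, there is a $k\in(k_0,T]$ with $\delta<D_k\le2\delta$ from which $D_i$ passes $L-\delta$ without returning to $[0,\delta]$. Fix $k$, and consider the process
$$\exp\{\theta D_i\ln k/b\},\qquad i\ge k,$$
started on the event $\{T\ge k,\ \delta<D_k\le2\delta\}$. Set it to zero after an irregular iteration, and stop it when $D_i$ leaves $(\delta,L-\delta]$. Since $\sigma_i\le b/\ln k$ for $i\ge k$, (4) and (5) show that it is a nonnegative supermartingale. By the maximal inequality, the excursion from $k$ has probability at most $k^{-\theta(L-3\delta)/b}$. Therefore
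$$P\{T<\infty\}\le\sum_{k\ge k_0}\Big(Ck^{-2}+Ce^{-\delta^2/(8\sigma_k^2)}+k^{-\theta(L-3\delta)/b}\Big)<1$$
when $k_0$ is large. On $\{T=\infty\}$, every visited solution has $h\le0=h^*-1$. □

## 4 CONVERGENCE FOR BOUNDED REFERENCE DISTRIBUTIONS

In §3.3 the reference is steep enough to put almost all the weight on one point. When this is excluded, the factor $1/g_k$ in the weights restores variance that has been lost.

**Assumption 3** There is a constant $\Gamma$ such that $\sup_\Theta p_k\le\Gamma\inf_\Theta p_k$ for all $k$.

Assumption 3 holds if the probability of improvement is kept above a positive constant, as in the lower-bounded construction of Wang et al. (2025). It need not hold for the unmodified GPS reference.

**Theorem 2** There are $n_0$ and $c_1,c_2>0$, depending only on $\Theta$, $\varepsilon_0$ and $\Gamma$, such that the following holds for $n\ge n_0$.

(i) Suppose that Assumptions 1–3 hold and that $\sigma_k\ge k^{-\beta}$ for infinitely many $k$, where $0<\beta\le c_1\ln n\,\ln\ln n$. Then GMRS converges for every choice of responsibilities.

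(ii) Suppose that $K\ge2$, $p_k\equiv1$, and $\sigma_k\le k^{-\beta}$ for all large $k$, where $\beta\ge c_2\ln n\,\ln\ln n$. Then there is a choice of responsibilities for which GMRS fails to converge on every nonconstant continuous objective.

**Theorem 3** Suppose that Assumptions 1–3 hold and $K=1$. There is an $n_0$, depending only on $\Theta$ and $\Gamma$, such that for $n\ge n_0$ GMRS converges for every nonincreasing sequence $\sigma_k\ge0$, including $\sigma_k\equiv0$.

### 4.1 Recovery of the Variance

In this section $n$ is large, and the constants $c,C$ depend only on $\Theta$, $\varepsilon_0$ and $\Gamma$. Put
$$\ell=\ln n,\qquad t=n\ell^{d/2},\qquad \tau_*=r_0/(2\sqrt\ell).$$
Let $\tau^{(k)}$ be the largest standard deviation in $g_k$. Since all proportions are at least $\varepsilon_0$,
$$\tau^{(k)}\ge\tau_*\quad\Longrightarrow\quad\inf_\Theta\bar g_k\ge c_n:=\varepsilon_0(2\pi\bar\tau^2)^{-d/2}e^{-\Delta^2/(2\tau_*^2)}. \tag{6}$$

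Now suppose that $\tau=\tau^{(k)}\le\tau_*$, and condition on $\mathscr F_k$. Define $V=\tau^{-d}/\bar g_k(X)$ for a draw $X$ from $\bar g_k$, and define $V_i$ in the same way for $x_i$. Under Assumption 3, $w_i$ is within a factor $\Gamma$ of $V_i/\sum_lV_l$.

If $X=\mu_j+\tau_j\xi$ comes from component $j$, then $V\le Ce^{\|\xi\|^2/2}$. The chi-square tail bound gives
$$P\{V>y\}\le Cy^{-1}(\ln y)^{d/2-1},\qquad y\ge2. \tag{7}$$
Write $V'=\min\{V,t\}$. From (7) and its integrals,
$$nP\{V>t\}\le C/\ell,\qquad n\mathrm E[V']\le Ct,\qquad n\mathrm E[V'^2]\le Ct^2/\ell. \tag{8}$$

**Lemma 3** Under Assumption 3, if $\tau^{(k)}\le\tau_*$, then for every choice of responsibilities
$$P\{\tau^{(k+1)}\ge\ell^{1/4}\tau^{(k)}\mid\mathscr F_k\}\ge1-C/\ell .$$

*Proof.* For any measurable $Q\subset\Theta$, we have $\mathrm E[V;X\in Q]=\tau^{-d}\nu(Q)$. Take $Q$ to be the part of $\Theta$ within distance $\tau\sqrt\ell$ of the mean of the widest component. On this set $V\le C\sqrt n\le t$, and the cone property gives $\nu(Q)\ge c\tau^d\ell^{d/2}$. Hence $n\mathrm E[V']\ge ct$. By (8) and Chebyshev's inequality, outside an event of probability $C/\ell$,
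$$V_i'=V_i\text{ for all }i,\qquad\sum_iV_i\ge ct/2 .$$

Partition $\Re^d$ into cubes of side $\tau\ell^{1/4}$. For each cube $Q$, put $W_Q=\sum_iV_i'\mathbf 1\{x_i\in Q\}$. Then
$$\mathrm E[W_Q]\le t\ell^{-d/4},\qquad\sum_Q\mathrm{Var}[W_Q]\le n\mathrm E[V'^2]\le Ct^2/\ell .$$
Fix $\zeta>0$. For large $n$, Chebyshev's inequality and a union bound give $\max_QW_Q\le\zeta t$ outside an event of probability $C/(\zeta^2\ell)$. Outside both exceptional events, every cube has total weight at most $2\Gamma\zeta/c$.

Suppose that a surviving component has standard deviation less than $\tau\ell^{1/4}$. Since $\kappa\ge1/d$, Markov's inequality shows that at least half of its mass $m_j\ge\varepsilon_0$ lies within distance $\sqrt{2d}\,\tau\ell^{1/4}$ of its mean. This ball meets at most $C_d$ cubes, where $C_d$ depends only on $d$. Thus $\varepsilon_0/2\le2C_d\Gamma\zeta/c$, which is false if $\zeta$ is a sufficiently small constant. □

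### 4.2 Mixtures

*Proof of Theorem 2(i).* Suppose that a block of iterations starts with $\tau^{(k)}\ge\sigma$, where $\sigma<r_0$. At most $J=\lceil4\ln(r_0/\sigma)/\ln\ell\rceil$ consecutive successes in Lemma 3 bring the largest standard deviation to $\tau_*$. By (6), a set $A$ is visited within $J+1$ iterations with conditional probability at least
$$(1-C/\ell)^Jc_n\nu(A)\ge c_n'\,\nu(A)\,\sigma^{\alpha},\qquad\alpha=\frac{8C}{\ell\ln\ell},$$
where $c_n'>0$ does not depend on $\sigma$.

Take $c_1=1/(16C)$, so that $\alpha\beta\le1/2$. For a large $k$ with $\sigma_k\ge k^{-\beta}$, split the first $k$ iterations into blocks of length $O(\ln k)$, and use $\sigma=k^{-\beta}$. The probability that $A$ has not been visited is at most $\exp\{-c_n''\nu(A)\sqrt k/\ln k\}$. This proves (V). □

*Proof of Theorem 2(ii).* Use the following responsibilities. If some point has weight greater than $1-\varepsilon_0$, assign it to the first component and all other points to the second, which is then deleted. Call this a *collapse*. Otherwise, assign all points to the first component. From iteration 2 on, $g_k$ is a single Gaussian with mean $\mu^{(k)}$ and standard deviation $\tau^{(k)}$.

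Suppose that $\tau^{(k)}\le\tau_*$, and write $x_i=\mu^{(k)}+\tau^{(k)}\xi_i$. Then $w_i\propto V_i$, and $V_i$ lies between two constant multiples of $e^{\|\xi_i\|^2/2}$. By (8) and Markov's inequality, there is a constant $C_1$ such that $\sum_{i\ge2}V_i\le C_1t$ with probability at least $1/2$.

The event $V_1>C_1t/\varepsilon_0$ occurs when $\xi_1$ lies in a shell $y_0<\|\xi_1\|^2/2\le y_0+1$ with $y_0=\ln t+O(1)$. For large $n$, this shell lies within radius $2\sqrt\ell\le r_0/\tau^{(k)}$. The cone property therefore gives
$$P\{V_1>C_1t/\varepsilon_0\}\ge c\,t^{-1}\ell^{d/2-1}=c/(n\ell).$$
These two events are independent, and together they imply $w_1>1-\varepsilon_0$. The events $\{w_i>1-\varepsilon_0\}$ are disjoint because $\varepsilon_0\le1/2$. A collapse thus has conditional probability at least $c_3/\ell$ for some constant $c_3>0$.

Put $\Lambda=\max\{1,\|\xi_1\|,\dots,\|\xi_n\|\}$, so that $\mathrm E[\Lambda]\le C\sqrt\ell$. We always have $\tau^{(k+1)}\le\sigma_{k+1}+\Lambda\tau^{(k)}$, and a collapse gives $\tau^{(k+1)}=\sigma_{k+1}$. Take $\alpha=c_3/(4\ell\ln\ell)$. For large $n$, we have $\alpha\le1$ and $\mathrm E[\Lambda^\alpha]\le(C\sqrt\ell)^\alpha\le1+c_3/(2\ell)$. Hence
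$$\mathrm E\big[(\tau^{(k+1)})^\alpha\mid\mathscr F_k\big]\le\sigma_{k+1}^\alpha+(\tau^{(k)})^\alpha\,\mathrm E\big[\Lambda^\alpha-\mathbf 1\{\text{collapse}\}\mid\mathscr F_k\big]\le\sigma_{k+1}^\alpha+\Big(1-\frac{c_3}{2\ell}\Big)(\tau^{(k)})^\alpha. \tag{9}$$
With $c_2=8/c_3$ we have $\alpha\beta\ge2$, so $\sum_k\sigma_k^\alpha<\infty$.

Choose $a\in\Theta$ and $\delta>0$ such that $h$ is bounded away from $h^*$ within distance $2\delta$ of $a$. For any $k_0\ge2$ and $\delta'\in(0,\delta)$, the initial design and all draws before iteration $k_0$ lie within $\delta'$ of $a$ with positive probability. Condition on this event, on which $\tau^{(k_0)}\le\sigma_{k_0}+\delta'$. Let $T$ be the first $k\ge k_0$ with $\tau^{(k)}>\tau_*$. Summing (9) gives
$$\mathrm E\sum_{k=k_0}^{T}(\tau^{(k)})^\alpha\le\frac{2\ell}{c_3}\Big\{(\sigma_{k_0}+\delta')^\alpha+\sum_{k>k_0}\sigma_k^\alpha\Big\}.$$
The right side can be made arbitrarily small by the choice of $k_0$ and $\delta'$.

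Let $d_k$ be the largest distance from $\mu^{(k)}$ to a draw of iteration $k$. Then $\|\mu^{(k+1)}-\mu^{(k)}\|\le d_k$, and $\mathrm E[d_k^\alpha\mid\mathscr F_k]$ is at most $(\tau^{(k)})^\alpha$ times a constant independent of $k$. By Markov's inequality, with positive probability $T=\infty$ and
$$\sum_{k\ge k_0}d_k\le\Big(\sum_{k\ge k_0}d_k^\alpha\Big)^{1/\alpha}\le\delta .$$
On this event, every visited solution lies within $2\delta$ of $a$. □

### 4.3 A Single Gaussian

*Proof of Theorem 3.* We may take $\varepsilon_0=1$, since nothing is pruned. The Monte Carlo points are distinct and have positive weights, so $\tau^{(k)}>0$ w.p.1. Suppose that $\tau^{(k)}\le\tau_*$, and condition on $\mathscr F_k$. With $\xi_i$ as in §4.2, put
$$\bar V=\frac1n\sum_iV_i,\qquad\Xi^2=\min_z\frac1n\sum_i\|\xi_i-z\|^2,\qquad F=\frac{\tau^{(k)}}{\tau^{(k+1)}}.$$
For a single Gaussian $V_i\ge c$, so $w_i\ge c/(n\bar V)$. It follows that $F^2\le C\bar V/\Xi^2$.

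Splitting each $V_i$ at $t$, and using (7), (8) and the subadditivity of the square root, we get
$$\mathrm E[\bar V^{1/2}]\le(\mathrm E[V'])^{1/2}+\sqrt n\,\mathrm E[V^{1/2};V>t]\le C\ell^{d/4}.$$
Also, $\Xi^2$ is at least one sixth of the average of $\|\xi_{2i}-\xi_{2i-1}\|^2$ over $i\le n/2$. Jensen's inequality and the bounded density of $\xi_i$ give
$$\mathrm E[\Xi^{-1/2}]\le C\,\mathrm E\|\xi_1-\xi_2\|^{-1/2}\le C .$$
By the Cauchy–Schwarz inequality, $\mathrm E[F^{1/4}]\le C\ell^{d/16}$. With $\alpha=1/(8d)$, Jensen's inequality then gives $\mathrm E[F^{2\alpha}]\le C\ell^{1/16}$. Combining this bound with Lemma 3,
$$\mathrm E[F^\alpha]\le\ell^{-\alpha/4}+(C/\ell)^{1/2}\big(C\ell^{1/16}\big)^{1/2}\le\tfrac12$$
for large $n$.

Thus $(\tau^{(k)})^{-\alpha}$ is at least halved in conditional expectation whenever $\tau^{(k)}\le\tau_*$. Consequently,
$$P\{\tau^{(k)},\dots,\tau^{(k+i)}\le\tau_*\mid\mathscr F_k\}\le2^{-i}(\tau_*/\tau^{(k)})^\alpha\to0\qquad\text{as }i\to\infty .$$
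Hence $\tau^{(k)}>\tau_*$ infinitely often w.p.1. Now (6) and the conditional Borel–Cantelli lemma give (V). □

## 5 CONCLUSIONS

On a convex region, the constant regularization in the convergence theorem of Sun et al. (2018) can be replaced by condition (1). Among nonincreasing schedules, no weaker condition works for all references. With bounded references and a large fixed Monte Carlo sample, the importance weights themselves restore the variance. Mixtures then need only polynomially small regularization, and a single Gaussian needs none.

Two questions remain open. One is the exact threshold for the unmodified GPS reference, for which (1) is sufficient but may not be necessary. The other is the size of $n_0$ in §4, which we have not estimated and which may be very large in high dimensions.

## REFERENCES

Andradóttir, S., and A. A. Prudius. 2010. "Adaptive Random Search for Continuous Simulation Optimization". *Naval Research Logistics* 57(6):583–604.

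Asmussen, S., and H. Albrecher. 2010. *Ruin Probabilities*. 2nd ed. Singapore: World Scientific.

Beyer, H.-G. 2001. *The Theory of Evolution Strategies*. Berlin: Springer.

Bishop, C. M. 2006. *Pattern Recognition and Machine Learning*. New York: Springer.

Bull, A. D. 2015. "Adaptive-Treed Bandits". *Bernoulli* 21(4):2289–2307.

Cerf, R. 1998. "Asymptotic Convergence of Genetic Algorithms". *Advances in Applied Probability* 30(2):521–550.

Costa, A., O. D. Jones, and D. Kroese. 2007. "Convergence Properties of the Cross-Entropy Method for Discrete Optimization". *Operations Research Letters* 35(5):573–580.

Du, J., and L. J. Hong. 2026. "Understanding the Variance Dichotomy in Continuous Simulation Optimization: A Minimax Lower Bound Perspective". arXiv:2604.13965.

Hajek, B. 1988. "Cooling Schedules for Optimal Annealing". *Mathematics of Operations Research* 13(2):311–329.

Hu, J., M. C. Fu, and S. I. Marcus. 2007. "A Model Reference Adaptive Search Method for Global Optimization". *Operations Research* 55(3):549–568.

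Hu, J., M. C. Fu, and S. I. Marcus. 2008. "A Model Reference Adaptive Search Method for Stochastic Global Optimization". *Communications in Information and Systems* 8(3):245–276.

Noonan, J., and A. Zhigljavsky. 2022. "Improving Exploration Strategies in Large Dimensions and Rate of Convergence of Global Random Search Algorithms". arXiv:2208.11542.

Solis, F. J., and R. J.-B. Wets. 1981. "Minimization by Random Search Techniques". *Mathematics of Operations Research* 6(1):19–30.

Sun, L., L. J. Hong, and Z. Hu. 2014. "Balancing Exploitation and Exploration in Discrete Optimization via Simulation through a Gaussian Process-based Search". *Operations Research* 62(6):1416–1438.

Sun, W., Z. Hu, and L. J. Hong. 2018. "Gaussian Mixture Model-Based Random Search for Continuous Optimization via Simulation". In *Proceedings of the 2018 Winter Simulation Conference*, edited by M. Rabe et al. Piscataway, New Jersey: IEEE.

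Wang, X., L. J. Hong, Z. Jiang, and H. Shen. 2025. "Gaussian Process-Based Random Search for Continuous Optimization via Simulation". *Operations Research* 73(1):385–407.

Zhou, Z., and J. C. Spall. 2026. "Blind Random Search with Noisy Measurements: Almost Sure Convergence and Convergence Rates". arXiv:2610.33302.
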